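# THE RESTRICTED ISOMETRY PROPERTY IMPLIES GORDON'S THEOREM FOR MEASUREMENT MATRICES WITH SYMMETRIC I.I.D. ENTRIES

Claude

*Autonomous unpublished manuscript*

UDC 519.21

ABSTRACT. Let $A$ be an $n\times N$ matrix, $n\le N\le 4^n$, with independent identically distributed symmetric entries, and let $2\le K\le N$. No moment or tail condition is imposed. Suppose that, with probability at least $1/2$, the matrix has the restricted isometry property of order $K$ with constant $\delta$. Fix any subset of the unit ball whose squared Gaussian width is at most $K\ln(eN/K)$. We prove that, outside an event of probability $O(1/n)$, whenever $A$ has this property it also preserves inner products on the subset up to $C\delta$, where $C$ is an absolute constant. For centered entries, symmetric or not, the mean distortion of such a subset is at most $C$ times the mean restricted isometry constant. Earlier theorems of this kind, based on random column signs, reach only squared width of order $K$. The extra logarithm cannot be gained for general independent symmetric entries.

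2020 *Mathematics Subject Classification.* Primary 60B20; Secondary 94A12, 46B09.

*Key words and phrases.* Restricted isometry property, universal measurement matrix, Gaussian width, heavy tails, Orlicz space.

## 1. INTRODUCTION

In compressive sensing a signal $x\in\mathbf R^N$ is observed through $Ax$, where $A$ is an $n\times N$ matrix with $n\le N$. Let $S_K$ be the set of vectors in the Euclidean unit ball with at most $K$ nonzero coordinates. Following Candès and Tao [1], the quality of $A$ is measured by the restricted isometry constant

$$\delta_K(A)=\sup_{x\in S_K}\big|\|Ax\|_2^2-\|x\|_2^2\big|.$$

Signals may instead be sparse in another basis, have low rank, or lie on a manifold. A universal measurement matrix should serve every prescribed model $T\subset\mathbf R^N$ of a given complexity. The relevant quantities are the distortion and the Gaussian width,

$$\Delta(A,T)=\sup_{x,y\in T}|\langle Ax,Ay\rangle-\langle x,y\rangle|,\qquad w(T)=\mathsf E\sup_{x\in T}\langle g,x\rangle,$$

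where $g$ is a standard Gaussian vector. Gordon's theorem [2], in the form given in [3, 4], says that a normalized Gaussian or sub-Gaussian matrix typically has distortion at most $\delta$ on a subset $T$ of the unit ball once $n\ge C\delta^{-2}(1+w(T)^2)$. For $T=S_K$, the squared width is of order

$$d=K\ln(eN/K).$$

For heavier tails the two problems have been studied separately. Troshki [5] recalled the problem of constructing a universal measurement matrix and proposed symmetric i.i.d. entries from the Orlicz space associated with $\exp\{|x|^\alpha\}$, $0<\alpha\le 1$. For fixed $\delta$, his restricted isometry theorem needs $n$ of order $d^{4/\alpha}$. The order $K\ln^{2/\alpha}(eN/K)$ was obtained by Adamczak, Litvak, Pajor, and Tomczak-Jaegermann [6] for $1\le\alpha\le2$, and by Guédon, Litvak, Pajor, and Tomczak-Jaegermann [7] for $0<\alpha\le2$. These proofs use the independence of the columns and are tied to the standard basis.

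For general sets, Oymak and Tropp [8] proved universality under moment assumptions when $w(T)^2$ is comparable to $N$. Diao, Hu, Ulyanov, and Wang [9] gave bounds for $\alpha$-subexponential matrices in terms of Talagrand's functional $\gamma_\alpha$ in place of the width.

There are also general implications between the two problems. Baraniuk, Davenport, DeVore, and Wakin [10] deduced the restricted isometry property of order $K$ from concentration of $\|Ax\|_2$ with failure probability $e^{-Cd}$. In the other direction, Krahmer and Ward [11] showed that a restricted isometry of order $K$ with random column signs embeds any $e^{cK}$ points. Oymak, Recht, and Soltanolkotabi [12] and Mendelson [13] treated infinite sets under restricted isometry bounds of several orders; see also [14]. In these converse results, order $K$ corresponds to squared width of order $K$ rather than $d$. They therefore do not reach even a rotated copy of $S_K$.

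We close this gap for i.i.d. entries with arbitrary tails. Let $2\le K\le N$ and $n\le N\le4^n$; the last inequality is automatic if $\delta_K(A)\le1/2$. For centered i.i.d. entries, Theorem 3.2 gives

$$\mathsf E\,\Delta(A,T)\le C\,\mathsf E\,\delta_K(A)\quad\text{for every subset $T$ of the unit ball with } w(T)^2\le d. \tag{1}$$

The constant $C$ does not depend on the distribution. Thus sparse vectors are, up to an absolute factor, the hardest set of their width.

Theorem 3.1 is a version in probability for symmetric entries. It shows in particular that the concentration inequality assumed in [10] is necessary, once it is restricted to a suitable event that does not depend on $x$.

The proof has two parts. We first show that the restricted isometry property forces $A$ to be the sum of a sub-Gaussian matrix and a matrix of small operator norm. We then use chaining. The splitting of vectors into large coordinates, handled by the restricted isometry property, and a flat remainder is taken from [11]. It was combined with chaining in [12, 13].

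## 2. PRELIMINARIES

The letters $C,c$, with or without indices, denote positive absolute constants. Those without indices may change from line to line. We write $\|M\|$ for the operator norm and $\operatorname{off}(M)$ for $M$ with its diagonal replaced by zeros. Throughout,

$$\ell=\ln(eN/K),\qquad d=K\ell,\qquad G=A^{\mathsf T}A-I.$$

**Definition 2.1.** For a nonempty bounded set $T\subset\mathbf R^N$, put

$$\rho(T)=\sup_{x\in T}\|x\|_2^2+\frac{w(T)^2}{d}.$$

**Lemma 2.1.** *If $2\le K\le N$, then $\Delta(A,S_K)\le3\delta_K(A)$ and $\|G\|\le4(N/K)\delta_K(A)$. If also $\delta_K(A)\le1/2$, then $N\le4^n$.*

*Proof.* Let $k=\lfloor K/2\rfloor\ge K/3$. For $k$-sparse $u,v$ we have $|\langle Gu,v\rangle|\le\delta_K(A)\|u\|_2\|v\|_2$. Split vectors into $3$, respectively $\lceil N/k\rceil$, disjoint $k$-sparse pieces and apply the Cauchy–Schwarz inequality.

If $\delta_K(A)\le1/2$, the columns have norms at most $\sqrt{3/2}$ and mutual distances at least $1$. Comparing volumes gives $N\le(1+\sqrt6)^n$. □

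**Lemma 2.2** (Lévy and contraction inequalities, [15, Proposition 2.3 and Theorem 4.4]). *Let $\zeta_i$ be finitely many independent symmetric random vectors, $p$ a seminorm, and $\theta_i$ even measurable functions with values in $[-1,1]$. Each of the variables*

$$\max_i p(\zeta_i),\qquad \max_k p\Big(\sum_{i\le k}\zeta_i\Big),\qquad p\Big(\sum_i\theta_i(\zeta_i)\zeta_i\Big)$$

*exceeds $t$ with probability at most $2\,\mathsf P\{p(\sum_i\zeta_i)>t\}$.*

**Lemma 2.3** (Seginer [16]). *Let $Z$ be an $n\times N$ matrix, $n\le N$, with centered i.i.d. entries. Let $M$ be the largest squared Euclidean norm of its rows and columns. Then $\mathsf E\|Z\|^{2h}\le C^h\,\mathsf EM^h$ for every integer $1\le h\le\ln N$.*

**Lemma 2.4** (majorizing measure theorem, [17]). *Every nonempty bounded $T\subset\mathbf R^N$ has subsets $T_k$ with $\#(T_k)\le2^{2^k}$ and*

$$\sup_{x\in T}\sum_{k\ge0}2^{k/2}\operatorname{dist}(x,T_k)\le Cw(T).$$

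**Lemma 2.5** (decoupling, [18, 19]). *Let $B$ have independent centered entries.*

(a) *If $B'$ is an independent copy of $B$ and $F\ge0$ is convex, then $\mathsf EF(\operatorname{off}(B^{\mathsf T}B))\le\mathsf EF(4B'^{\mathsf T}B)$.*

(b) *For any seminorm $p$, multiplying the entries of $B$ by independent random signs changes $\mathsf E\,p(\operatorname{off}(B^{\mathsf T}B))$ by at most an absolute factor in either direction.*

Part (a) is the standard decoupling inequality [19, Section 6.1]. Part (b) follows by applying two-sided decoupling [18, Theorem 3.1.1] and symmetrizing each of the two decoupled families.

We also use the fact that a binomial variable with mean at least an integer $k$ is at least $k$ with probability at least $1/2$. We call this the *binomial median bound*. Elementary properties of sub-Gaussian variables can be found in [19, Chapter 2].

## 3. MAIN RESULTS

The first lemma is a form of the Hoffmann-Jørgensen inequality and of Kolmogorov's converse exponential inequality.

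**Lemma 3.1.** *Let $\zeta_1,\dots,\zeta_k$ be i.i.d., $t>0$, and $q=\mathsf P\{|\sum_i\zeta_i|>t\}$.*

(a) *If $0\le\zeta_i\le t$, then $\mathsf P\{\sum_i\zeta_i>2jt\}\le q^j$ for $j=1,2,\dots$.*

(b) *If the $\zeta_i$ are symmetric, $q\le e^{-L}$, $L\ge3$, and $k>256L$, then*

$$k\,\mathsf E\,\zeta_1^2\mathbf 1_{\{|\zeta_1|\le t\}}\le256\,t^2/L.$$

*Proof.* Consider a walk with independent steps bounded by $t$. Stop it each time it has moved by more than $t$ since the previous stop. Each such move is at most $2t$, so a displacement larger than $2jt$ requires at least $j$ stops. In case (a), each further stop has conditional probability at most $q$. This proves (a).

For (b), assume $t=1$ and put $\bar\zeta_i=\zeta_i\mathbf 1_{\{|\zeta_i|\le1\}}$ and $S=\sum_i\bar\zeta_i$. By two applications of Lemma 2.2, each further stop of this walk has conditional probability at most $4q\le e^{-L/2}$. Hence

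$$\Big(1+\frac{L^2\mathsf E\bar\zeta_1^2}{128}\Big)^k\le\mathsf Ee^{LS/8}\le\sum_{j\ge0}e^{L(j+1)/4}e^{-jL/2}\le e^L.$$

Taking logarithms gives $k\min\{1,L^2\mathsf E\bar\zeta_1^2\}\le256L$. Since $k>256L$, the assertion follows. □

In Lemmas 3.2, 3.3, and 3.5 we assume that the entries of $A$ are independent copies of a symmetric variable $a$, that $\delta>0$, and that

$$K\ge2,\qquad N\ge10^7K,\qquad n\le N\le4^n,\qquad \mathsf P\{\delta_K(A)\le\delta\}\ge\tfrac12. \tag{2}$$

Put $m=\lfloor N/200\rfloor$. Then

$$m\ge N/400,\qquad 6\le\ell\le2n,\qquad 2K/m\le e^{-\ell/2}. \tag{3}$$

Define

$$\tau=\sqrt{5\delta/K},\qquad b=a\mathbf 1_{\{|a|\le\tau\}},\qquad z=a-b,\qquad\sigma^2=\mathsf Eb^2,\qquad\mu=\mathsf Eb^4.$$

Let $A=B+Z$ be the corresponding entrywise decomposition.

**Lemma 3.2.** *Assume (2), and let $z_1,\dots,z_m$ be independent copies of $z$. Then*

$$\mathsf P\{|a|>\tau\}\le\frac Km,\qquad \mathsf P\{z_1^2+\dots+z_m^2>5\delta\}\le\frac1{40n}, \tag{4}$$

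$$\mathsf P\{|b|\ge t\}\le2\exp\Big\{-\frac{dt^2}{16\delta}\Big\},\qquad t>0, \tag{5}$$

$$n\sigma^4\le C\delta^2/d,\qquad n\mu\le C\delta^2/\ell. \tag{6}$$

*Proof.* The matrix $A$ contains $100$ independent submatrices of size $n\times2m$. All of them have $\delta_K\le\delta$ if $A$ does. So each fails to have this property with probability at most $1-2^{-1/100}<0.01$.

Write one of them as $(X,Y)$, where $X$ and $Y$ are $n\times m$ matrices with rows $X_i$ and $Y_i$, regarded as column vectors. For an $m\times m$ matrix $M$, let $p(M)$ be the supremum of $|\langle Mu,v\rangle|$ over $K$-sparse unit vectors $u,v$. By Lemma 2.1,

$$\mathsf P\{p(X^{\mathsf T}Y)>3\delta\}\le0.01. \tag{7}$$

The terms of $X^{\mathsf T}Y=\sum_iX_iY_i^{\mathsf T}$ are independent and symmetrically distributed. Lemma 2.2 gives

$$\mathsf P\Big\{p\Big(\sum_{i\le k}X_iY_i^{\mathsf T}\Big)>3\delta\Big\}\le0.02,\qquad1\le k\le n. \tag{8}$$

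*Proof of (4).* Let $R_i$ and $R_i'$ be the sums of the $K$ largest squared coordinates of $X_i$ and $Y_i$. Since $p(X_1Y_1^{\mathsf T})=\sqrt{R_1R_1'}$, inequality (8) gives $\mathsf P\{R_1>3\delta\}\le\sqrt{0.02}<1/7$.

Now apply Lemma 2.2 to

$$X^{\mathsf T}X-Y^{\mathsf T}Y=\sum_i(X_iX_i^{\mathsf T}-Y_iY_i^{\mathsf T}),$$

with the seminorm $\sup_u|\langle Mu,u\rangle|$ over $K$-sparse unit vectors. The sum has seminorm at most $2\delta$ with probability at least $0.99$. Its $i$th term has seminorm at least $|R_i-R_i'|$. Therefore $\mathsf P\{\max_i|R_i-R_i'|>2\delta\}\le0.02$, and

$$\tfrac67\,\mathsf P\{R_1>5\delta\}\le\mathsf P\{|R_1-R_1'|>2\delta\}\le\frac{-\ln0.98}{n}.$$

Thus $\mathsf P\{R_1>5\delta\}\le1/(40n)$.

If $R_1\le5\delta$, then fewer than $K$ coordinates of $X_1$ exceed $\tau$ in absolute value, and their squares sum to at most $5\delta$. This proves the second inequality in (4). The binomial median bound gives the first.

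*Proof of (5).* We may assume $t\le\tau$. Put

$$k=\Big\lfloor\frac{3\delta}{Kt^2}\Big\rfloor+1\le\frac{8\delta}{Kt^2}.$$

If $k>n$, then $dt^2/\delta\le3\ell/n\le6$, and (5) is trivial. Let $k\le n$ and suppose that $m\,\mathsf P\{a\ge t\}^k\ge K$. With probability at least $1/4$, each of $X$ and $Y$ then has $K$ columns whose first $k$ entries are all at least $t$. Testing on the normalized indicators of these columns gives

$$p\Big(\sum_{i\le k}X_iY_i^{\mathsf T}\Big)\ge kKt^2>3\delta,$$

contrary to (8). Hence $\mathsf P\{a\ge t\}\le(K/m)^{1/k}\le e^{-\ell/(2k)}$, which implies (5).

*Proof of (6).* Let $C_1$ be a large constant, to be fixed below. By (5), $\sigma^4\le\mu\le C\delta^2/d^2$. This proves (6) if $n\le C_1\ell$, so assume $n>C_1\ell$.

By independence and (2), the squared norm of a given column differs from $1$ by more than $\delta$ with probability at most $1-2^{-1/N}\le1/N$. So the symmetric variables $\zeta_i=a_{i1}^2-a_{i2}^2$ satisfy

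$$\mathsf P\Big\{\Big|\sum_{i\le n}\zeta_i\Big|>3\delta\Big\}\le2/N\le e^{-\ell/2}.$$

If $|a_{i1}|,|a_{i2}|\le\tau$, then $|\zeta_i|\le3\delta$. Therefore

$$\mathsf E\,\zeta_1^2\mathbf 1_{\{|\zeta_1|\le3\delta\}}\ge2\mu\,\mathsf P\{|a|\le\tau\}-2\sigma^4\ge\mu-2\sigma^4.$$

For $C_1\ge128$, Lemma 3.1(b) yields

$$n\mu\le C\delta^2/\ell+2n\sigma^4, \tag{9}$$

with $C$ independent of $C_1$. It remains to prove the first inequality in (6). We may assume $n\sigma^4\ge\delta^2/d$, and then (9) gives $\mu\le CK\sigma^4$.

The sum of $K$ independent copies of $b$, divided by $\sqrt K$, has variance $\sigma^2$ and fourth moment at most $3\sigma^4+\mu/K\le C\sigma^4$. Let $y$ be the sum of the first $K$ columns of $X$, divided by $\sqrt K$. The Paley–Zygmund inequality and Lemma 2.2 give $\mathsf P\{|y_i|>\sigma/2\}\ge c_1$, with $c_1$ independent of $C_1$. With probability at least $1/2$, therefore, $y$ has at least $n_1=\lfloor c_1n\rfloor$ such coordinates.

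Put $t=3\delta/\sqrt K$. By (7), the probability that at least $K$ coordinates of $Y^{\mathsf T}y$ exceed $t$ in absolute value is at most $0.01$. We can thus fix a value of $y$ with at least $n_1$ coordinates as above for which the conditional probability of this event is less than $1/2$.

For this $y$ the coordinates of $Y^{\mathsf T}y$ are i.i.d., so $\mathsf P\{|(Y^{\mathsf T}y)_1|>t\}\le K/m$. By the contraction inequality, independent copies $a_i$ of $a$ satisfy

$$\mathsf P\Big\{\Big|\sum_{i\le n_1}\frac\sigma2a_i\Big|>t\Big\}\le\frac{2K}m\le e^{-\ell/2}.$$

Note that $|\sigma b/2|\le\tau^2/2\le t$. Choose $C_1$ so large that $n_1>128\ell$. Lemma 3.1(b) gives $n_1\sigma^4/4\le512t^2/\ell$, that is, $n\sigma^4\le C\delta^2/d$. □

**Lemma 3.3.** *Under assumption (2),*

$$\mathsf P\{\delta_K(A)\le\delta,\ \|Z\|^2>C\delta\}\le C/n,\qquad \mathsf E\|Z\|^2\le C\big(\delta+\mathsf E\delta_1(A)\big).$$

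*Proof.* Write $Z=Z'+Z''$, where $Z''$ consists of the entries whose squares exceed $5\delta$.

Divide the columns of $Z'$ into at most $2n$ groups of at most $\lfloor N/n\rfloor$ columns. Each group, and each row, contains at most $N\le400m$ entries. Let $M$ be the largest squared norm of a row or column of $Z'$. By (4) and Lemma 3.1(a),

$$\mathsf P\{M>4000j\delta\}\le1200\,n\,(40n)^{-j},\qquad j\ge1.$$

Put $h=\max\{1,\lfloor\ln n\rfloor\}$. Since $(j+1)^h\le(en)^j$ and $n\le e^{h+1}$, summation over $j$ gives $\mathsf EM^h\le(C\delta)^h$. By Lemma 2.3 and Markov's inequality,

$$\mathsf E\|Z'\|^2\le C\delta,\qquad\mathsf P\{\|Z'\|^2>C\delta\}\le1/n. \tag{10}$$

The second inequality in (4) also implies

$$nN\,\mathsf P\{a^2>5\delta\}\le20. \tag{11}$$

Suppose that $a_{ij}^2>5\delta$ and $\delta_K(A)\le\delta$. Then the other entries of column $j$ have sum of squares less than $1-4\delta$. The latter event is independent of $a_{ij}$. Its probability is at most $2/N$, because together with $|a_{ij}|\le\tau$ it makes the squared column norm less than $1-\delta$. Hence

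$$\mathsf P\{\delta_K(A)\le\delta,\ Z''\ne0\}\le40/N.$$

Together with (10), this proves the first assertion.

Next, (11) and the inequality $1-(1-q)^k\ge kq/(1+kq)$ give, after integrating tails,

$$\mathsf E\|Z''\|^2\le\sum_{i,j}\mathsf E(z''_{ij})^2\le21\,\mathsf E\max_{i,j}a_{ij}^2.$$

Let $(a'_{ij})$ be an independent copy of $A$. Apply Lemma 2.2, with the maximum norm, to the vectors $(a_{ij}^2-a_{ij}'^2)_{j\le N}$. This gives $\mathsf E\max_{i,j}|a_{ij}^2-a_{ij}'^2|\le4\mathsf E\delta_1(A)$. At the position where $a_{ij}^2$ is largest, $|a'_{ij}|\le\tau$ with conditional probability at least $1/2$. Thus $\mathsf E\max_{i,j}a_{ij}^2\le\tau^2+8\mathsf E\delta_1(A)$, and the second assertion follows. □

Let $Q\subset S_K$ be a union of $1/2$-nets of the unit balls of the $K$-dimensional coordinate subspaces, each net having at most $5^K$ points. Then

$$\#(Q)\le e^{3d},\qquad S_K\subset2\operatorname{conv}Q. \tag{12}$$

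**Lemma 3.4.** *Let $\rho(T)\le1$. There are finite subsets $F_s$, $s\ge0$, of the unit ball such that*

$$\#(F_s)\le\exp\{4\cdot2^sd\},\qquad\|u\|_\infty\le(2^sK)^{-1/2}\quad\text{for }u\in F_s,$$

*and $T$ lies in $C$ times the closed absolutely convex hull of $Q\cup\bigcup_s2^{-s/2}F_s$.*

*Proof.* Choose $k$ with $d\le2^k<2d$. Let $x_s$ be a point nearest to $x\in T$ in the set $T_{k+s}$ of Lemma 2.4. Normalizing the increments in $x=x_0+\sum_{s\ge1}(x_s-x_{s-1})$, we obtain

$$x=\sum_{s\ge0}\beta_su_s,\qquad\sum_{s\ge0}2^{s/2}|\beta_s|\le1+\frac{Cw(T)}{\sqrt d}\le C.$$

Here $u_s$ ranges over a subset of the unit ball with at most $\exp\{4\cdot2^sd\}$ elements.

Remove from $u_s$ its $2^sK$ largest coordinates in absolute value, or all of them if $2^sK\ge N$. Let $F_s$ be the set of remainders. They satisfy the required bound on $\|u\|_\infty$. The removed part is a sum of $2^s$ disjoint $K$-sparse vectors whose norms sum to at most $2^{s/2}$. It therefore lies in $2^{s/2}\operatorname{conv}S_K$, and (12) completes the proof. □

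Put $W_0=Q\cup F_0$ and $W_s=F_s$ for $s\ge1$. Define a seminorm on $N\times N$ matrices by

$$[M]=\sup_{0\le r\le s}\ \max_{u\in F_s,\ v\in W_r}2^{-(r+s)/2}|\langle Mu,v\rangle|.$$

Clearly $[M]\le\|M\|$. Since $G=G^{\mathsf T}$, the quantity $[G]$ accounts for all pairs of the generating vectors in Lemma 3.4 except those in $Q\times Q$. Lemma 2.1 applies to the latter, so

$$\Delta(A,T)\le C\big(\delta_K(A)+[G]\big). \tag{13}$$

**Lemma 3.5.** *Assume (2) and $\rho(T)\le1$. For every $\lambda\ge1$,*

$$\mathsf P\{[\operatorname{off}(B^{\mathsf T}B)]>C\lambda\delta\}\le\tfrac12e^{-\lambda d}.$$

*Proof.* Divide $b$ by $\sqrt{16\delta/d}$ and keep the same notation. By (5) and (6),

$$\mathsf P\{|b|\ge t\}\le2e^{-t^2},\qquad\sigma^4\le Cd/n,\qquad\mu/K\le Cd/n. \tag{14}$$

We must now prove the assertion with threshold $C\lambda d$.

Let $\eta=\sum_jv_jb_{1j}$, where $\|v\|_2\le1$. Then $\mathsf Ee^{c_0\eta^2}\le2$ for some $c_0\le1$. Also $\mathsf E\eta^2\le\sigma^2\le2$ and $\mathsf E\eta^4\le3\mu$. By the Cauchy–Schwarz inequality,

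$$\mathsf E\,\eta^4e^{c_0\eta^2/4}\le C\sqrt\mu\le C. \tag{15}$$

This applies in particular to $b$ itself.

Let $y\in\mathbf R$ and $|t|\le c_0/(4\sqrt K)$, so that $|tyb|\le c_0(y^2+b^2)/8$. Symmetry, the inequality $\cosh x\le1+x^2/2+x^4e^{|x|}$, and (15) give

$$\ln\mathsf Ee^{tyb}\le t^2\sigma^2y^2+Ct^2\frac{\sqrt\mu}Ky^4e^{c_0y^2/8}.$$

The left side is also at most $Ct^2y^2$, since $b$ is sub-Gaussian. Hence

$$\ln\mathsf Ee^{tyb}\le t^2f(y),\qquad f=f_1+f_2, \tag{16}$$

where

$$f_1(y)=\sigma^2y^2,\qquad f_2(y)=C\min\Big\{y^2,\ \frac{\sqrt\mu}Ky^4e^{c_0y^2/8}\Big\}.$$

Choose $c_2$ so that $2c_2f_i(y)\le c_0y^2/8$ for $i=1,2$. For $x\ge0$ we have $e^x\le1+x+x^2e^x$ and $e^x\le1+xe^x$. Applying the first inequality to $f_1$ and the second to $f_2$, we deduce from (15) that

$$\mathsf Ee^{2c_2f_1(\eta)}\le1+C\sigma^4,\qquad\mathsf Ee^{2c_2f_2(\eta)}\le1+C\mu/K.$$

By convexity and (14), $\mathsf Ee^{c_2f(\eta)}\le1+Cd/n$.

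Let $B'$ be an independent copy of $B$ and put $V(v)=\sum_{i\le n}f((B'v)_i)$. Then $\mathsf Ee^{c_2V(v)}\le e^{Cd}$. If $C_2$ is large enough, Markov's inequality and a union bound show that

$$V(v)\le C_2\lambda2^rd\quad\text{for all }r\ge0,\ v\in W_r, \tag{17}$$

with probability at least $1-\frac12e^{-\lambda d}$.

Fix $B'$ satisfying (17). For $r\le s$, $u\in F_s$, and $v\in W_r$, put $\theta=(c_0/4)2^{(s-r)/2}$. Then $|\theta u_j|\le c_0/(4\sqrt K)$ for all $j$. Applying (16) to each entry of $B$ gives

$$\mathsf E_B\exp\{\pm\theta\langle Bu,B'v\rangle\}\le e^{\theta^2V(v)}\le\exp\{C_2\lambda2^sd\}.$$

Consequently,

$$\mathsf P_B\big\{|\langle Bu,B'v\rangle|>C_3\lambda2^{(r+s)/2}d\big\}\le2\exp\{-(c_0C_3/4-C_2)\lambda2^sd\}.$$

For a given $s$ there are at most $\exp\{C2^sd\}$ triples $(r,u,v)$. Taking $C_3$ large, we obtain

$$\mathsf P\{[B'^{\mathsf T}B]>C_3\lambda d\}\le e^{-\lambda d},\qquad\lambda\ge1.$$

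Integration gives $\mathsf E\exp\{[B'^{\mathsf T}B]/(2C_3)\}\le2e^{d/2}$. By Lemma 2.5(a), the same bound holds for $\mathsf E\exp\{[\operatorname{off}(B^{\mathsf T}B)]/(8C_3)\}$. Markov's inequality completes the proof. □

**Theorem 3.1.** *Let $2\le K\le N$ and $n\le N\le4^n$. Let $A$ be an $n\times N$ matrix with symmetric i.i.d. entries, and let $\delta>0$ satisfy $\mathsf P\{\delta_K(A)\le\delta\}\ge1/2$. Then there is an event $\Omega_0\subset\{\delta_K(A)\le\delta\}$ with*

$$\mathsf P(\Omega_0)\ge\mathsf P\{\delta_K(A)\le\delta\}-C/n$$

*such that, for every nonempty bounded $T\subset\mathbf R^N$ and every $\lambda\ge1$,*

$$\mathsf P\big(\Omega_0\cap\{\Delta(A,T)>C\lambda\delta\rho(T)\}\big)\le\exp\{-\lambda K\ln(eN/K)\}.$$

*If $\delta\le1/2$, the assumption $N\le4^n$ may be omitted.*

*Proof.* The last assertion follows from Lemma 2.1. The same lemma proves the theorem for $N<10^7K$, with $\Omega_0=\{\delta_K(A)\le\delta\}$. We may thus assume (2) and, by homogeneity, $\rho(T)=1$.

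The matrices $B$ and $Z$ have disjoint supports, so

$$\operatorname{off}(G)=\operatorname{off}(B^{\mathsf T}B)+B^{\mathsf T}Z+Z^{\mathsf T}B+\operatorname{off}(Z^{\mathsf T}Z).$$

The diagonal part of $G$ has norm $\delta_1(A)\le\delta_K(A)$, and $\|\operatorname{off}(Z^{\mathsf T}Z)\|\le\|Z\|^2$. Therefore

$$[G]\le\delta_K(A)+\|Z\|^2+[B^{\mathsf T}Z+Z^{\mathsf T}B]+[\operatorname{off}(B^{\mathsf T}B)]. \tag{18}$$

Given $Z$, the entries of $B$ are independent and symmetric. Each is either zero or distributed as $a$ conditioned on $|a|\le\tau$. By (4) and (5), their tails are bounded by $4\exp\{-dt^2/(16\delta)\}$.

For $u,v$ in the unit ball, $\langle Zu,Bv\rangle+\langle Bu,Zv\rangle$ is a linear form in these entries. Its coefficient vector has Euclidean norm at most $2\|Z\|$. It thus exceeds $t\|Z\|\sqrt{\delta/d}$ in absolute value with conditional probability at most $2e^{-ct^2}$. Take $t=C\sqrt{\lambda2^sd}$ and sum over $r\le s$, $u\in F_s$, $v\in W_r$. With probability at least $1-\frac12e^{-\lambda d}$,

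$$[B^{\mathsf T}Z+Z^{\mathsf T}B]\le C\|Z\|\sqrt{\lambda\delta}\le C(\|Z\|^2+\lambda\delta).$$

Together with (13), (18), and Lemma 3.5, this gives

$$\mathsf P\big\{\Delta(A,T)>C\big(\delta_K(A)+\|Z\|^2+\lambda\delta\big)\big\}\le e^{-\lambda d},\qquad\lambda\ge1. \tag{19}$$

By Lemma 3.3, the event $\Omega_0=\{\delta_K(A)\le\delta,\ \|Z\|^2\le C\delta\}$ has the required properties. □

**Theorem 3.2.** *Let $2\le K\le N$ and $n\le N\le4^n$. If $A$ is an $n\times N$ matrix with centered i.i.d. entries, then*

$$\mathsf E\,\Delta(A,T)\le C\rho(T)\,\mathsf E\,\delta_K(A)$$

*for every nonempty bounded $T\subset\mathbf R^N$.*

*Proof.* By homogeneity and Lemma 2.1, we may assume that $\rho(T)=1$, $N\ge10^7K$, and $0<\mathsf E\delta_K(A)<\infty$.

If the entries are symmetric, then (2) holds with $\delta=2\mathsf E\delta_K(A)$. Integrating (19) and applying the second assertion of Lemma 3.3 proves the theorem in this case.

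In general, let $\tilde A$ be obtained by multiplying the entries of $A$ by independent random signs. The matrices $A^{\mathsf T}A-I$ and $\tilde A^{\mathsf T}\tilde A-I$ have the same diagonal part, of norm $\delta_1(A)\le\delta_K(A)$. Lemma 2.5(b) therefore gives

$$\mathsf E\Delta(A,T)\le C\,\mathsf E\Delta(\tilde A,T)+C\,\mathsf E\delta_K(A),\qquad\mathsf E\delta_K(\tilde A)\le C\,\mathsf E\delta_K(A).$$

It remains to apply the symmetric case to $\tilde A$. □

The next result compares four properties: restricted isometry, restricted isometry in an arbitrary basis, the Johnson–Lindenstrauss property, and Gordon's property.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2, the quantities*

$$\mathsf E\delta_K(A),\qquad\sup_U\mathsf E\delta_K(AU),\qquad\sup_{\#(T)\le e^{3d}}\mathsf E\Delta(A,T),\qquad\sup_{w(T)^2\le d}\mathsf E\Delta(A,T)$$

*agree up to absolute factors. Here $U$ runs over orthogonal matrices and $T$ over nonempty subsets of the unit ball.*

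*Proof.* A finite subset $T$ of the unit ball satisfies $w(T)^2\le2\ln\#(T)$. By (12), $w(US_K)^2=w(S_K)^2\le Cd$. Theorem 3.2 thus bounds the last three quantities by $C\,\mathsf E\delta_K(A)$. For the reverse bounds take $U=I$, $T=Q$, and $T=cS_K$. □

Theorem 3.1 turns restricted isometry theorems for symmetric i.i.d. entries into theorems on arbitrary sets. We illustrate this for the Orlicz spaces of [5].

**Corollary 3.2.** *Let $0<\alpha\le1$ and $a_{ij}=n^{-1/2}\xi_{ij}$, where the $\xi_{ij}$ are symmetric and i.i.d., $\mathsf E\xi_{ij}^2=1$, and $\mathsf E\exp\{|\xi_{ij}/R|^\alpha\}\le2$. There is a constant $D=D(\alpha,R)$ with the following property. If $0<\varepsilon<1$, $2\le K\le N$, and*

$$D\varepsilon^{-2}K\ln^{2/\alpha}(eN/K)\le n\le N,$$

*then $\mathsf P\{\Delta(A,T)>\varepsilon\rho(T)\}\le C/n$ for every nonempty bounded $T\subset\mathbf R^N$.*

*Proof.* Constants $D_i$ below depend only on $\alpha$ and $R$. Put $\delta=c\varepsilon$ with $c$ small. By [20, Proposition 1.1],

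$$\mathsf P\{\delta_1(A)>\delta/2\}\le2N\exp\big\{-\min\{n\delta^2,(n\delta)^{\alpha/2}\}/D_1\big\}.$$

Since $\ln N\le\ell(1+\ln K)$, this is at most $1/N$ for large $D$.

We next use [7, Theorem 2.1], with $\lambda=2$ and $(2t)^\alpha=4\ln N$ in the notation of that paper. It concerns independent vectors $X_1,\dots,X_N$, $N\ge8$, such that $\mathsf P\{|\langle X_j,y\rangle|\ge s\}\le2e^{-s^\alpha}$ for all unit $y$ and all $s>0$. With probability at least $1-1/N$,

$$\sup_{x\in S_K}\Big|\sum_{j\ne k}x_jx_k\langle X_j,X_k\rangle\Big|\le D_2\Big(\frac{M^2}N+M\sqrt K\,\ell^{1/\alpha}+K\ell^{2/\alpha}\Big),$$

where $M=\max_j\|X_j\|_2$. By condition **H** of [5], this applies to the columns of $(\xi_{ij}/D_3)$. Hence $\mathsf P\{\delta_K(A)\le\delta\}\ge1-2/N$ for large $D$. Now apply Theorem 3.1 with $\lambda=1$ and note that $e^{-d}\le1/N$. □

For fixed $\varepsilon$, the order of $n$ in Corollary 3.2 cannot be lowered. Indeed, if $\mathsf P\{|\xi_{ij}|>t\}=\exp\{-(t/t_0)^\alpha\}$ and (2) holds, then (3) and (4) force $5\delta n\ge t_0^2K(\ell/2)^{2/\alpha}$.

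*Remark 3.1.* Identical distribution of the entries is essential. Let $0<\delta<1$ and $1+C\delta^{-2}d\le n\le N$. Fill the first $n-1$ rows of $A$ with independent centered Gaussian variables of variance $1/(n-1)$. Fill the last row with independent symmetric variables equal to $\pm\sqrt{\delta/K}$. The entries are independent and symmetric, and the columns are i.i.d.

Let $T$ be the unit ball of the first $\lfloor d\rfloor$ coordinates, so that $w(T)^2\le d$. With probability at least $1-2e^{-d}$, the Gaussian rows have distortion at most $\delta$ on both $S_K$ and $T$. On this event $\delta_K(A)\le2\delta$. However, the normalized vector of the first $\lfloor d\rfloor$ signs of the last row shows that

$$\Delta(A,T)\ge\delta\lfloor d\rfloor/K-\delta\ge\delta\big(\ln(eN/K)-2\big).$$

So Theorem 3.1 cannot be obtained from random signs and random permutations of the columns alone.

*Remark 3.2.* Entries equal to $\pm n^{-1/2}$ give $\delta_1(A)=0$, so the condition $K\ge2$ is needed. Some upper bound on $N$ in terms of $n$ is also needed in Theorem 3.2. For $n=1$ and the same entries, $\delta_K(A)\le K$, while the set $T$ of Remark 3.1 has distortion at least $\lfloor d\rfloor-1$.

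## 4. CONCLUDING REMARKS

For $K\ge2$ and $n\le N\le4^n$, universality of a matrix with centered i.i.d. entries reduces to its restricted isometry property in the standard basis. The reduction holds in the mean, and for symmetric entries also in probability. It costs only an absolute factor in the distortion and needs no assumption on the tails.

The gain from $K$ to $K\ln(eN/K)$ comes from the freedom to choose $K$ columns out of $N$, as in the proof of (5). Unless the truncated entries are sufficiently sub-Gaussian, some $K$ columns are simultaneously large in enough rows to violate the restricted isometry property.

Our results determine the worst distortion among sets of a given width. An individual set may have much smaller distortion, and the case $n>N$ is not treated here.

## BIBLIOGRAPHY

1. E. Candès and T. Tao, *Decoding by linear programming*, IEEE Trans. Inform. Theory **51** (2005), 4203–4215.
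2. Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbf R^n$*, Lecture Notes in Math., vol. 1317, Springer, 1988, 84–106.
3. B. Klartag and S. Mendelson, *Empirical processes and random projections*, J. Funct. Anal. **225** (2005), 229–245.
4. S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann, *Reconstruction and subgaussian operators in asymptotic geometric analysis*, Geom. Funct. Anal. **17** (2007), 1248–1282.
5. V. B. Troshki, *Restricted isometry property for matrices whose entries are random variables belonging to some Orlicz spaces $L_U(\Omega)$*, Theory Probab. Math. Statist. **91** (2015).
6. R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, *Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling*, Constr. Approx. **34** (2011), 61–88.
7. O. Guédon, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, *On the interval of fluctuation of the singular values of random matrices*, J. Eur. Math. Soc. **19** (2017), 1469–1505; arXiv:1509.02322.
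8. S. Oymak and J. A. Tropp, *Universality laws for randomized dimension reduction, with applications*, Inf. Inference **7** (2018), 337–446.
9. T. Diao, X. Hu, V. V. Ulyanov, and H. Wang, *Uniform concentration for $\alpha$-subexponential random operators*, arXiv:2603.09487 (2026).
10. R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, *A simple proof of the restricted isometry property for random matrices*, Constr. Approx. **28** (2008), 253–263.
11. F. Krahmer and R. Ward, *New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property*, SIAM J. Math. Anal. **43** (2011), 1269–1281.
12. S. Oymak, B. Recht, and M. Soltanolkotabi, *Isometric sketching of any set via the restricted isometry property*, Inf. Inference **7** (2018), 707–726.
13. S. Mendelson, *Column randomization and almost-isometric embeddings*, Inf. Inference **12** (2023).
14. D. Bartl and S. Mendelson, *Random embeddings with an almost Gaussian distortion*, Adv. Math. **400** (2022).
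15. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
16. Y. Seginer, *The expected norm of random matrices*, Combin. Probab. Comput. **9** (2000), 149–166.
17. M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, 2nd ed., Springer, 2021.
18. V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*, Springer, 1999.
19. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
20. F. Götze, H. Sambale, and A. Sinulis, *Concentration inequalities for polynomials in $\alpha$-sub-exponential random variables*, Electron. J. Probab. **26** (2021).
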